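# A Counting Proof of Polak's Global Stabilization Theorem, with Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak's stabilization scheme applies a fast local iteration when a residual is below a geometrically decreasing threshold, and a descent iteration otherwise. Under descent and local contraction assumptions, his theorem asserts that a sequence of iterates confined to a compact set accumulates only at solutions and eventually follows the local iteration. We give a short counting proof that needs no earlier convergence theorem. The 1974 statement omits two conditions which its proof uses; they hold when the local iteration has a closed domain and the residual vanishes at solutions. We show that the statement is false without them, and prove it with these conditions in a form that its conclusions make necessary.

## 1. Introduction.

Newton's method and its relatives converge rapidly from a good starting point, but may fail from a poor one. In [1], Polak gave abstract models for combining such methods with slower, reliable ones. The central result is Theorem 3 of [1], which abstracts an algorithm of Polak and Teodoru [4]. Its difficulty is that the two methods are monitored by different costs, so that a step of either can undo the progress of the other. Related acceptance tests appear in later work on unconstrained minimization [5] and nonexpansive maps [6].

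The only earlier proof of this theorem known to us is the one in [1]. We have not been able to consult the journal version [2], and all our remarks concern [1]. That proof has three parts. When the local method is used finitely often, it invokes a convergence theorem for descent methods [3, (1.3.10)]. When the local method is used infinitely often, it extracts a subsequence which enters the region of local convergence. It then returns to the first case to show that it cannot occur.

In this paper we replace these parts, and the theorem they invoke, by a single bound on the algorithm's counter and a count of steps. We keep Polak's observation that a local step taken near the solution set is followed by another. The count uses the standard device of dividing the range of a cost by its guaranteed decrease.

The theorem cannot be proved exactly as printed, because it is false. We therefore add two provisos, both used tacitly in [1]. They follow from the asserted conclusions, so they exclude no sequence for which those conclusions hold.

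## 2. The Abstract Stabilization Scheme.

The setting is that of [1].

**Problem 1:** Let $\Delta\subset F$ be closed subsets of a Banach space. Find a point of $\Delta$.

Open sets and neighborhoods are relative to $F$. A sequence is *compact* if it lies in a compact subset of $F$. We are given a set $F_1$ with $\Delta\subset F_1\subset F$, two iteration maps with nonempty values, and two costs:

$$A_1:F_1\to 2^F,\qquad c_1:F_1\to[0,\infty),\qquad A_2:F\to 2^F,\qquad c_2:F\to\mathbb R .$$

**Algorithm Model** (Model 3 of [1]).

*Data:* $\gamma\in(0,1)$, $x_0\in F$. The counter $j$ starts at $0$. For $i=0,1,2,\dots$, perform one of the following.

*Local step:* If $x_i\in F_1$ and $c_1(x_i)\le\gamma^j$, choose $x_{i+1}\in A_1(x_i)$, record $z_j=x_i$, and increase $j$ by one.

*Descent step:* Otherwise choose $y\in A_2(x_i)$. Put $x_{i+1}=y$ if $c_2(y)<c_2(x_i)$, and stop if not. ¤

**Theorem 1:** Assume the following.

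(a) $c_2$ is continuous, and each $p\in F\setminus\Delta$ has a neighborhood $W$ and a $\delta>0$ such that

$$c_2(y)\le c_2(x)-\delta\qquad\forall x\in W,\ \forall y\in A_2(x).\tag{2.1}$$

(b) $c_1$ is continuous on $F_1$.

(c) There is an open set $U$ with $\Delta\subset U\subset F_1$, $A_1(U)\subset U$, and

$$c_1(y)\le\gamma\,c_1(x)\qquad\forall x\in U,\ \forall y\in A_1(x).\tag{2.2}$$

(d) Every zero of $c_1$ belongs to $\Delta$.

Then any sequence $\{x_i\}$ produced by the Algorithm Model has these properties.

(i) All its accumulation points lie in $\Delta$, provided that it is infinite and compact and that

> (P1) the points $z_j$ lie in a compact subset $Z$ of $F_1$.

(ii) If it is finite, it ends in $\Delta$.

(iii) All but finitely many steps are local, so that $x_{i+1}\in A_1(x_i)$ for all large $i$, provided that the conditions in (i) hold and that

> (P2) $c_1$ vanishes at every accumulation point of $\{x_i\}$.

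For a compact sequence, (P1) is automatic when $F_1$ is closed. By (i), (P2) is then automatic when $c_1=0$ on $\Delta$.

**Proof:** By (2.1), the algorithm cannot stop outside $\Delta$, which gives (ii). For the rest, let $K\subset F$ be a compact set containing $\{x_i\}$, and let $D=\max_Kc_2-\min_Kc_2$.

On the compact set $Z\setminus U$, the cost $c_1$ is continuous and positive, so it exceeds $\gamma^J$ for some integer $J\ge0$. Thus $z_J$, if it is ever recorded, lies in $U$. By (c), a local step from $x_i\in U$ gives $x_{i+1}\in U$ and $c_1(x_{i+1})\le\gamma^{j+1}$, so the next step is again a local step from $U$. Hence

$$j\le J\quad\text{at every descent step.}\tag{2.3}$$

(i) Let $p\in F\setminus\Delta$. By (b), (d) and the closedness of $Z$, we can shrink the $W$ and $\delta$ of (2.1) so that also $c_1\ge\delta$ on $W\cap Z$. A local step from $W$ then requires $\gamma^j\ge\delta$ and increases $j$, so there are finitely many such steps. While $j$ is constant, $c_2$ only decreases, so at most $D/\delta$ descent steps start in $W$ for each $j$. By (2.3), there are at most $(J+1)D/\delta$ in all. Thus $W$ is visited finitely often, and $p$ is not an accumulation point.

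(iii) By (2.3), no descent step starts in the open set

$$V=\{x\in U\mid c_1(x)<\gamma^J\}.$$

By (i) and (P2), $V$ contains every accumulation point, so the compact set $K\setminus V$ is visited finitely often. ¤

The proof is complete, and it remains to compare the statements. Assumptions (a), (b) and (d) are those of [1, Theorem 3]. Assumption (c) is weaker than its counterpart, which requires such a set $U$ for every $\gamma\in(0,1)$, with $\overline U\subset F_1$.

The provisos are not stated in [1]. The proof there uses (P1) when it evaluates $c_1$ at a limit of the $z_j$. It uses (P2) when it asserts that $c_1(x_i)$ must fall below the last threshold. The next result shows that adding them loses nothing.

**Theorem 2:** Assume (a)–(d), and let the Algorithm Model produce an infinite compact sequence $\{x_i\}$. If all its accumulation points lie in $\Delta$, then (P1) holds. If, moreover, $x_{i+1}\in A_1(x_i)$ for all large $i$, then (P2) holds.

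**Proof:** Let $Z$ be the closure of the set of points $z_j$. It is compact, and each of its points is either some $z_j$ or an accumulation point of $\{x_i\}$. Hence $Z\subset F_1\cup\Delta=F_1$.

For the second assertion, compactness gives $x_i\in U$ for all large $i$. So $c_1(x_i)\to0$ by (2.2), and (P2) follows from (b). ¤

Neither proviso can be deleted. Both examples below have $F=\mathbb R$, $\gamma=1/2$ and single-valued maps, and both satisfy all the printed assumptions of [1, Theorem 3]. In particular, $\overline U\subset F_1$, and $A_1$ sends $U$ to a zero of $c_1$, so (2.2) holds with any factor. In both, even the set of iterates is compact.

**Example 1:** Take $\Delta=\{2\}$, $F_1=(0,\infty)$, $U=(1,\infty)$, $c_1(x)=\min\{x,|x-2|\}$, $c_2(x)=-x$, and

$$A_1(x)=\begin{cases}x/2-1,&0<x\le1,\\ 2,&x>1,\end{cases}\qquad A_2(x)=x+1 .$$

From $x_0=-1$, the iterates are

$$-1,\ 0,\ 1,\ -\tfrac12,\ \tfrac12,\ -\tfrac34,\ \tfrac14,\ \dots,$$

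with $z_j=2^{-j}$. They accumulate at $-1$ and $0$, and leave $F_1$ infinitely often. The conclusions of (i) and (iii) both fail, although $c_1=0$ on $\Delta$. ¤

**Example 2:** Take $\Delta=\{-2,0\}$, $F_1=\mathbb R$, $U=\mathbb R\setminus\{-1\}$, $c_1(x)=|x+2|$, $c_2(x)=x$, and

$$A_1(x)=\begin{cases}1,&x=-1,\\ -2,&x\ne-1,\end{cases}\qquad A_2(x)=\begin{cases}x-1,&x\le0,\\ x/2,&x>0.\end{cases}$$

From $x_0=0$, the iterates are $0,-1,1,\tfrac12,\tfrac14,\dots$, and $x_{i+1}=A_1(x_i)$ only for $i=1$. The conclusion of (iii) fails, although $F_1$ is closed. ¤

## 3. Applications

The count in the proof of Theorem 1 also bounds the time at which the local method takes over. No such bound is given in [1].

**Theorem 3:** Assume (a)–(d), that $F_1$ is closed, and that $c_1=0$ on $\Delta$. For each compact $K\subset F$ there is a number $N(K)$ such that, in every infinite sequence produced by the Algorithm Model and contained in $K$, all steps with $i\ge N(K)$ are local.

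**Proof:** In the proof of Theorem 1, take $Z=K\cap F_1$. Then $J$, $D$ and $V$ do not depend on the sequence. The compact set $K\setminus V$ misses $\Delta$, so finitely many of the neighborhoods in (a) cover it, and (2.1) holds on it with a single $\delta>0$.

All descent steps start in $K\setminus V$, so there are at most $(J+1)D/\delta$ of them. By (2.3), at most $J$ local steps precede any of them. We may therefore take

$$N(K)=J+(J+1)D/\delta.\tag{3.1}$$

¤

Next, we check that the provisos are harmless for the algorithm of [4], which is the application of this model in [1]. There

$$\Delta=\{x\in\mathbb R^n\mid g(x)=0,\ f(x)\le0\},$$

where $f$ and $g$ are continuously differentiable. We count the norm bound appended in [1] among the inequalities. The local cost is

$$c_1(x)=\min\{\|v\|_\infty\mid g(x)+g'(x)v=0,\ f(x)+f'(x)v\le0\}.\tag{3.2}$$

Since $c_1(z_j)\le\gamma^j$, passing to the limit in the constraints of (3.2) shows that every accumulation point of $\{z_j\}$ lies in $\Delta\subset F_1$. This gives (P1) for every compact sequence. On $\Delta$, the vector $v=0$ is admissible in (3.2), so $c_1=0$ there and (P2) follows from (i).

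## Conclusion

Once its two tacit conditions are supplied, Polak's stabilization theorem rests on one fact: descent steps occur only while the counter is at most $J$. Counting steps then locates the accumulation points, and the same bound shows that descent steps cease. When $F_1$ is closed and $c_1$ vanishes on $\Delta$, the time at which they cease is bounded uniformly over all sequences in a given compact set.
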